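# Tight Competitive Bounds for Multi-Turn Token Allocation in Causal KV Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A long conversation about a video must keep changing the evidence in a bounded context window. The KV cache is causal, so removing one token invalidates every later entry. We determine the cost of this constraint when tokens are divisible, each prefilled evidence token has unit cost, and each query sets a target for a concave function of token values. The value of $b$ tokens of an item must be concave in $\ln(b+\tau)$, and the algorithm may fall short of $b+\tau$ by a factor $1+\varepsilon$. This covers the redundancy-aware objective of Barik, Lai and Yan.

On conversations fixed in advance, the optimal randomized competitive ratio is $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$, independent of the number of items, the window size and the number of turns. Against an ideal cache that can evict anywhere, the optimal overhead is $\Theta(1/\varepsilon)$ online and $\Theta(\log(1/\varepsilon))$ offline.

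## 1. Introduction

A vision-language model can read only a small part of a long video at once. Barik, Lai and Yan [1] choose this part by dividing a token budget among frames and subtitles, accounting for relevance, diminishing returns and redundancy. For one query, they solve the continuous problem optimally.

For a conversation, their scheme appends whichever tokens the next allocation lacks. It never evicts, so the context can grow to the length of the video, which is also its only guarantee on total prefill. Once the window fills, a system must decide online both what to keep and in what order, because an eviction forces it to recompute everything after the evicted token.

Our starting observation is that *causality also restricts the best plan in hindsight*. A plan that spends little on prefill can rarely touch the beginning of its cache, and an online algorithm can learn what is stored there. Using this observation requires three steps.

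**Tracking allocations at every scale.** Many allocations can answer a query, and the right one depends on future queries. We maintain mutually consistent estimates of each token count, from coarse to fine, and bound the movement of all of them at once (§3.2).

**Ordering the cache.** Tokens supported by coarse estimates go first, and those supported only by fine estimates go last. Small corrections then invalidate only a short suffix (§3.3).

**Learning the stable prefix.** When the recent queries cannot be served with room to spare, diminishing returns force all stable plans to agree on almost the whole cache. We store this common part first and prune it multiplicatively (§3.4).

| Schedule with slack $\varepsilon$ | Benchmark without slack | Optimal worst-case ratio |
|---|---|---|
| Online, causal, randomized | Best causal schedule | $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$ |
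| Online, causal | Best schedule with free eviction | $\Theta(1/\varepsilon)$ |
| Offline, causal | Best schedule with free eviction | $\Theta(\log(1/\varepsilon))$ |

*Table 1. Prefill ratios in the model of §3.1. Both sides have the same window.*

In the model of §3.1, our contributions are as follows:

- We give a randomized online algorithm with the optimal competitive ratio, up to a constant factor.
- We give a deterministic online algorithm and an offline schedule with optimal-order overhead against free eviction.
- We prove the three matching lower bounds using the objective of [1], even with no redundancy term.

## 2. Related Work

**Prefix caching.** Wu, Silwal and Zhang [2] obtain logarithmic competitive ratios for randomized eviction from a prefix tree. Zhang [3] proves that prefix closure is free for an offline cache with unit block costs. In both models, a request prescribes its token sequence. He [4] studies how prompt layout and request order affect prefix sharing. Our requests prescribe only a quality target, so the algorithm chooses both content and order. The prefix-edit cost also appears in work on merge-based data structures [5].

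**Online resource allocation.** The closest general result is that of Bhattacharya, Buchbinder, Levin and Saranurak [6]. It chases linear covering and packing constraints on $N$ variables with ratio $O(\varepsilon^{-1}\log(N/\varepsilon))$ under free eviction. Combining it with flushing when full [7] gives $O(\varepsilon^{-2}\log(N/\varepsilon))$ for a causal cache. That result needs no diminishing returns and uses purely multiplicative slack, whereas ours also allows $\varepsilon\tau$ tokens per item. Posterior matching [8] gives another route to fractional covering and paging guarantees, again without an ordering constraint.

**Techniques.** Our trackers use mirror descent with a moving comparator [9] and a Tsallis-type regularizer [10]. Their decaying credits resemble those of Landlord [11]. Layered rebuilding goes back to Bentley and Saxe [12], and our pruning rule is in the style of Winnow [13]. The offline upper bound adapts the standard decomposition over a tree of time intervals [14].

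## 3. Method

### 3.1. Problem Formulation

**Requests.** There are $N$ items, each with a fixed token ranking and a parameter $\tau_i>0$. Tokens are divisible, as in the relaxation of [1]. A cache holding the top $c_i$ tokens of each item has *level* $y=c+\tau$ and *size* $|y|=\sum_i(y_i-\tau_i)$. The window allows size at most $B$. Vector operations are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

Turn $t$ reveals a *request* $R_t\subseteq\{y:y\ge\tau\}$. We assume that $R_t$ is closed and upward closed, that it contains a level of size at most $B$, and that

$$\{\ln y:y\in R_t\}\ \text{ is convex}.\tag{1}$$

A level $y$ *serves* the request if $y\in R_t$, and *$\varepsilon$-serves* it if $(1+\varepsilon)y\in R_t$.

**The video objective.** In [1], token values are $v_i(b_i)=b_i/(b_i+\tau_i)$. The objective is $J_t(z)=r_t^\top z-\eta z^\top Sz$, where $r_t\ge0$, $\eta\ge0$ and $S\succeq0$. A target $\theta_t$ attainable within budget $B$ defines

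$$R_t=\{y:\ J_t(v(b))\ge\theta_t\text{ for some }0\le b\le\min(y-\tau,b^{\max})\}.\tag{2}$$

To check (1), average the token values of two witnesses $b,b'$. The average meets the target because $J_t$ is concave. It needs at most the geometric mean of the two levels because $v_i$ is concave in $\ln(b_i+\tau_i)$. The same argument covers every continuous concave $J_t$ and every continuous, strictly increasing curve with this concavity.

For the objective of [1], $\varepsilon$-serving loses at most $\varepsilon$ in each token value. If similarities are nonnegative, the cache therefore contains an allocation with objective at least $\theta_t-\varepsilon\|r_t\|$.

**Causal schedules.** A cache is a finite sequence of segments of items, with each item appearing in rank order. It starts empty. At each turn, a *causal schedule* keeps a prefix and appends new segments. Its *prefill* is the total length appended. We count only evidence tokens, and their value does not depend on their position. Let $\mathrm{OPT}$ be the infimum of the prefill over causal schedules that serve every request.

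A *trajectory* is any sequence of levels of size at most $B$. Its *loading* is $\sum_t\|(y_t-y_{t-1})_+\|$, starting from $\tau$. Let $\mathrm{OPT}_{\rm free}\le\mathrm{OPT}$ be the least loading of a trajectory that serves every request.

**Theorem 1.** *Let $0<\varepsilon\le1/64$. There is a randomized online causal algorithm that $\varepsilon$-serves every request and, on every request sequence fixed in advance, has expected prefill*

$$O\!\left(\frac{1}{\varepsilon\log(1/\varepsilon)}\right)\mathrm{OPT}.$$

*No randomized online algorithm improves this order, even for requests (2) with $\eta=0$ and $O(1/\varepsilon)$ items.*

**Theorem 2.** *Let $0<\varepsilon\le1/64$. Every request sequence can be $\varepsilon$-served*

*(a) by a deterministic online causal algorithm with prefill $O(1/\varepsilon)\,\mathrm{OPT}_{\rm free}$;*

*(b) by an offline causal schedule with prefill $O(\log(1/\varepsilon))\,\mathrm{OPT}_{\rm free}$.*

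*Both orders are optimal, and randomization does not improve (a).*

All implied constants are absolute. The theorems bound prefill and make no claim about the allocator's running time.

**Whole tokens.** Draw $\xi$ uniformly from $[0,1)$, and store token $k\ge1$ of an item wherever the divisible schedule stores its point $k+\xi$. On a fixed request sequence, this preserves causality and the window, does not increase expected prefill, and loses at most two tokens per item. Segments beyond $b^{\max}$ can be omitted.

### 3.2. Tracking Allocations at Every Scale

Rescale so that $B=1$. Let $m\ge8$ be the least integer for which $\delta=256^{-m}$ satisfies $e^{4\delta}\le1+\varepsilon$. Then $\delta=\Theta(\varepsilon)$ and $m=\Theta(\log(1/\varepsilon))$. Put $d_j=256^{-j}$ for $0\le j\le m$.

**Trackers.** A tracker for an item with parameter $\tau$ stores a credit profile $q:[\tau,\tau+1]\to[0,1]$. Its *position* is

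$$y=\tau+\int_\tau^{\tau+1}\Phi(q(s))\,ds,\qquad
\Phi(q)=\begin{cases}4q^3,&q\le1/2,\\1-4(1-q)^3,&q\ge1/2.\end{cases}$$

It supports two operations:

$$\text{Raise}(\alpha):\ q(s)\leftarrow\min\Big\{1,\ q(s)+\frac{\alpha}{\max(s,y/2)}\Big\},\qquad
\text{Lower}(\beta):\ q(s)\leftarrow(q(s)-\beta)_+.$$

**The allocator.** Each item has one tracker for every $j=1,\dots,m$. Write $y^{(j)}$ for the vector of positions at scale $j$, and set

$$U=\min_j e^{d_j}y^{(j)},\qquad L=\max_j e^{-d_j}y^{(j)}.$$

A run has a *capacity* $C\in(0,1]$, a *start level* $p$ with $|p|\le1$, and a *floor* $h$ with $\tau\le h\le p$. The floor may decrease between rounds. Every profile of item $i$ starts as $\mathbf 1[s<p_i]$. A run is *cold* if $p=h=\tau$. Fix a step $\zeta>0$ with $2^m\zeta\le\delta\min(\tau_i,\tau_i^2)/120$ for all $i$.

> **Algorithm 1: Multi-scale allocation for one request $R$**
>
> Repeat, recomputing $U$ and $L$ each time:
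>
> 1. *Raising round.* If $U\notin R$, choose $a\ge0$ with $\sum_i a_i=1$ and $a^\top\ln U\le a^\top\ln y$ for all $y\in R$. For each $i$, apply Raise$(2^j\zeta a_i)$ to one tracker $j$ attaining $U_i$.
> 2. *Lowering round.* Otherwise, if $|\max(h,L)|>C$, then for each $i$ with $L_i>h_i$, apply Lower$(2^j\zeta)$ to one tracker $j$ attaining $L_i$.
> 3. Otherwise, end the turn.

The vector $a$ exists by separation, using (1) and upward closure. In a lowering round, call item $i$ *pinned* if $L_i\le h_i$ and $h_i>\tau_i$.

Let $\mathrm{Up}_j$ be the total upward movement of $y^{(j)}$, summed over items, and put

$$M=\frac1{16}\sum_{j=1}^m2^{-5j}\,\mathrm{Up}_j.$$

**Proposition 3.** *Throughout a run, $L\le U$. There is a potential $\Psi(y^*)\ge0$, defined for $|y^*|\le1$, that is $\frac12$-Lipschitz in $y^*$ and initially vanishes at $p$. In a raising round with $y^*\in R$,*

$$\Delta(\Psi+M)\le-\zeta\delta/2.\tag{3}$$

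*In a lowering round,*

$$\Delta(\Psi+M)\le\zeta\Big(|y^*|-C+\sum_{i\text{ pinned}}(h_i-y_i^*)-\frac\delta4\sum_{i\text{ lowered}}\tau_i\Big).\tag{4}$$

*In particular, if a trajectory of size at most $C$ and loading $A$ serves the requests, then a cold run finishes every turn and has $M\le A$.*

### 3.3. Ordering the Cache

At the end of each turn, define

$$g_0=h,\qquad g_j=\max(h,e^{-2d_j}y^{(j)}),\qquad
\Lambda=1-C+\big\|\max(h,L)-\max(h,e^{-\delta}L)\big\|.$$

Here $\Lambda$ is the room available for stale tokens. We keep snapshots $\bar g_j$ of the vectors $g_j$. The cache consists of layers $0,\dots,m$, in this order, and layer $j$ extends each item to level $\max_{k\le j}\bar g_k$.

On the first turn, and on any turn in which the floor changed, we reset every $\bar g_j$ to $g_j$ and rebuild the whole cache. On other turns:

1. Set $\bar g_m\leftarrow\max(\bar g_m,g_m)$.
2. If some $j\ge1$ has $\|\bar g_j-g_j\|>2^{-j}\Lambda$, take the least such $j$. Reset $\bar g_k\leftarrow g_k$ for all $k\ge j$ and rebuild those layers.
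3. Otherwise, append the missing tokens to layer $m$.

**Proposition 4.** *This is a causal schedule of size at most $1$, and its level $y$ satisfies $e^{3\delta}y\in R$ after each turn. Suppose the floor changes at most $F$ times and always satisfies $\|p-h\|\le E$. Let either $W=1$, or $W\ge\delta$ with $1-|h|\le W(1-C)/\delta$ throughout. Then the prefill is at most*

$$|p|+F+O\!\left(\frac{W^{1/4}M+W^{1/2}E}{\delta}\right).\tag{5}$$

A cold run with $C=W=1$ has $|p|=F=E=0$ and $M\le\mathrm{OPT}_{\rm free}$. This proves the upper bound in Theorem 2(a).

### 3.4. Learning the Stable Prefix

For Theorem 1, draw an integer $k$ uniformly from $[m/4,m/2]$ and set $P=2^{-k}$. This is the algorithm's only random choice. Note that $\delta^{1/16}\le P\le1/4$.

**Phases.** A trajectory on an interval of turns is *$P$-stable* if:

- it serves those requests and loads at most $P^{5/6}$ after its first turn; and
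- if its size ever exceeds $1-P$, then from the first such turn onward it stays above a fixed level $u$ with $|u|\ge1-2P$, called its *anchor*.

Stability passes to subintervals, and every single turn admits a stable trajectory. We extend the current *phase* for as long as it admits a $P$-stable trajectory, and then begin a new one. This rule is online, and it minimizes the number of intervals among all partitions with this property.

Define the shrunken level and relaxed request

$$\operatorname{sh}(y)=\max(\tau,e^{-\delta}y),\qquad \tilde R_t=\{y\ge\tau:e^\delta y\in R_t\}.$$

An interval is *loose* if a trajectory of size at most $1-\delta^{3/4}$ and loading at most $4$ serves its relaxed requests.

**Proposition 5.** *On an interval that is not loose, every $P$-stable trajectory exceeds size $1-P$ at some turn. The anchors $u,u'$ of any two such trajectories satisfy $\|u-\operatorname{sh}(u')\|\le5P$.*

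Intuitively, two very different plans could be mixed into a smaller one, and the interval would then be loose.

**Serving a phase.** We run Algorithm 1 and the layout on the relaxed requests, in two stages.

*Stage 1.* While the phase so far is loose, use a cold run with $C=1-\delta^{3/4}$.

*Stage 2.* At the first turn when it is not loose, choose any $P$-stable trajectory for the phase so far, and let $p$ be its anchor. Start a new run from $p$ with $C=1-\delta/4$ and floor

$$h_i=\tau_i+(1-\kappa_i)(p_i-\tau_i),\qquad\text{initially }\kappa_i=P^{2/3}.$$

Put $H=P^{-1/6}$, and choose $\zeta$ so that $H/\zeta$ is an integer. Group the lowering rounds into *epochs* of $H/\zeta$ rounds, which may span turns. If item $i$ was pinned in a fraction $\phi_i$ of an epoch, then at the end of that epoch update

$$\kappa_i\leftarrow\min\{1,\ \kappa_i(1+P^{-1/3}\phi_i)\}.\tag{6}$$

Both stages $\varepsilon$-serve the original requests, because $e^{4\delta}\le1+\varepsilon$.

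**Proposition 6.** *Every turn finishes, and each phase has prefill $O(P/\delta)$. Stage 1 alone has prefill $O(PA/\delta)$, where $A$ is the loading of any trajectory witnessing its looseness.*

*Proof of the upper bound in Theorem 1.* Fix a causal schedule that serves all requests with prefill $A$. Scan its turns, and start a new interval at turn $t$ in either of two cases:

1. Including $t$ would raise the prefill after the interval's first turn above $P^{5/6}$.
2. The interval has already had size above $1-P$, and turn $t$ keeps a prefix shorter than $1-2P$.

The schedule is $P$-stable on every resulting interval. Its anchor, when one is needed, is the retained prefix of length $1-2P$.

The first case occurs at most $A/P^{5/6}$ times. Let $n_P$ count the second. Each occurrence requires the cache length to cross the band $(1-2P,1-P)$ downward. These bands are disjoint for different dyadic $P$, and the total length ever removed is at most $A$. Hence

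$$\sum_P P\,n_P\le A.\tag{7}$$

If $A>P^{5/6}$, there are at most $n_P+2A/P^{5/6}$ phases. By Proposition 6, the total prefill is

$$O\big((Pn_P+P^{1/6}A)/\delta\big).$$

If $A\le P^{5/6}$, the schedule always has size below $1/2$. The conversation is then one loose phase with prefill $O(PA/\delta)$, so the same bound holds.

There are at least $m/8$ choices of $P$, and each has $P^{1/6}\le2^{-m/24}=O(1/m)$. Averaging with (7) gives $O(A/(m\delta))$. ∎

## 4. Worst-Case Evaluation

**Benchmark.** Let $n=\lfloor1/(32\varepsilon)\rfloor\ge2$. Take $n+1$ items with $\tau_i=b_i^{\max}=1$, window $B=n$, and $\eta=0$. At each turn, one item is *absent* and has relevance zero, while the others have relevance $1/n$. The target is $1/2$, attained by giving one unit to each relevant item. Over $T$ turns, $\mathrm{OPT}_{\rm free}\le n+T$.

An $\varepsilon$-serving cache has mean token value at least $1/2-\varepsilon$ on the relevant items. The identity

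$$\frac c{c+1}=\frac12+\frac{c-1}4-\frac{(c-1)^2}{4(c+1)}$$

therefore gives

$$\Big(n-\sum_{\rm relevant}c_i\Big)+\sum_{\rm relevant}\frac{(c_i-1)^2}{c_i+1}\le\frac18.$$

Both terms are nonnegative. So the cache has size at least $n-1/8$, holds at most $1/8$ of the absent item, and holds more than $1/2$ of every relevant item.

**Online lower bounds.** Choose each new absent item uniformly among the $n$ currently relevant items. Let $\ell_i$ be the length of the longest prefix of the current cache containing at most $1/8$ of item $i$.

If $i$ becomes absent, the retained prefix has length at most $\ell_i$. Every other currently relevant item $i'$ with $\ell_{i'}\ge\ell_i$ must then have at least $3/8$ prefilled again. In expectation there are at least $(n-1)/2$ such items. Every randomized algorithm therefore has expected prefill at least $3(n-1)(T-1)/16$.

For $T\ge n$, every such sequence has $\mathrm{OPT}_{\rm free}=O(T)$. It also has $\mathrm{OPT}=O(T\log n)$, by Lemma 8 with $k=\lceil\log_2n\rceil$. This proves the lower bounds in Theorems 1 and 2(a). They persist with additive constants, since $T$ is arbitrary.

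**Offline lower bound.** Let the absent item cycle through all $n+1$ items. Consider the $\ell\le n$ turns following a turn $t$.

The shortest prefix retained during these turns is common to all caches from $t$ to $t+\ell$. It holds at most $1/8$ of each of $\ell$ items that were relevant at $t$, so its length is at most $n-3\ell/8$. The turn that retains it prefills at least $3\ell/8-1/8\ge\ell/4$.

Thus at least $\lfloor(T-1)/\ell\rfloor$ turns have prefill at least $\ell/4$. For $T>n$, the total is at least

$$\frac14\sum_{\ell=1}^n\Big\lfloor\frac{T-1}\ell\Big\rfloor=\Omega(T\log n).$$

This proves the lower bound in Theorem 2(b). ∎

## 5. Conclusion

For divisible tokens and requests satisfying (1), a bounded causal cache with slack $\varepsilon$ can stay within a factor of the hindsight optimum that depends only on $\varepsilon$. For randomized algorithms on conversations fixed in advance, this factor is $\Theta(1/(\varepsilon\log(1/\varepsilon)))$. Our constants are large, and we have not evaluated the algorithms on a model. Whether a deterministic algorithm can also gain the logarithmic factor remains open.

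## References

[1] A. Barik, F. Lai, F. Y. Yan. Efficient video retrieval augmented generation via token allocation. arXiv:2611.32938, 2026.

[2] F. Wu, S. Silwal, Q. Zhang. Randomization boosts KV caching, learning balances query load: A joint perspective. arXiv:2601.18999, 2026.

[3] Y. Zhang. The convexity law of prefix caching: The price of prefix-closure, throughput-tail-latency tradeoffs, and competitive eviction. arXiv:2612.43476.

[4] R. He. Prefix sharing is a sorting problem. arXiv:2609.13692, 2026.

[5] S. Wang, Z. Lu, J. Chen. The price of order in the logarithmic method. arXiv:2608.06388, 2026.

[6] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS, 2023. arXiv:2304.01889.

[7] A. Karlin, M. Manasse, L. Rudolph, D. Sleator. Competitive snoopy caching. Algorithmica, 1988.

[8] T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

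[9] M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[10] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[11] N. Young. On-line file caching. Algorithmica, 2002.

[12] J. Bentley, J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms, 1980.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[14] H. Edelsbrunner, M. Overmars. Batched dynamic solutions to decomposable searching problems. J. Algorithms, 1985.

## Appendix A. Derivations and Proofs

### A.1. Analysis of the Trackers

Extend $\Phi$ by $0$ to the left of $[0,1]$ and by $1$ to the right. Then $0\le\Phi'\le3$, and $\Phi'$ is $12$-Lipschitz. For one tracker and $y^*\in[\tau,\tau+1]$, define

$$\pi(q,0)=\int_0^q\Phi,\qquad\pi(q,1)=\int_q^1(1-\Phi),\qquad
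\Pi=\int_\tau^{\tau+1}\pi\big(q(s),\mathbf 1[s<y^*]\big)\,ds.$$

For $q\in[0,1]$, both values of $\pi$ lie in $[0,1/2]$. Hence $\Pi\ge0$, and $\Pi$ is $\frac12$-Lipschitz in $y^*$. It vanishes when $q=\mathbf 1[s<y^*]$. Moreover, $\partial_q\pi(q,x^*)=\Phi(q)-x^*$. Clipping $q$ to $[0,1]$ neither increases $\pi$ nor changes $\Phi$, so we may ignore clipping in upper bounds.

**Lemma 7 (One operation).** *Let $0<d\le1$ and $0\le\alpha,\beta\le d\min(\tau,\tau^2)/120$. Either operation changes the position $y$ by a factor of at most $e^d$, and*

$$\text{Raise}(\alpha):\quad\Delta\Pi+\frac{\sqrt d}{16}\Delta y\le\alpha\ln\frac{e^dy}{y^*}-\frac{\alpha d}2,$$

$$\text{Lower}(\beta):\quad\Delta\Pi\le\beta(y^*-e^{-d}y)-\frac{\beta d\tau}4.$$

*Proof.* Write $x(s)=\Phi(q(s))$. Integrals are over $[\tau,\tau+1]$ unless indicated otherwise.

*Lowering.* We have $(1-e^{-d})y\ge d\tau/2$ and $|\Delta y|\le3\beta\le d\tau/2$, which bounds the change of position. Taylor's inequality gives $\Delta\Pi\le\beta(y^*-y)+\frac32\beta^2$. The claim follows because $\frac32\beta\le d\tau/4$.

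*Raising: the potential.* Put $w(s)=1/\max(s,y/2)$. Then $w\le1/\tau$, so $\Delta y\le3\alpha/\tau\le dy$. Also $\int w^2\le4/y$. Define

$$\psi(s)=\big|x(s)-\mathbf 1[s<y]\big|,\qquad G=\int\psi\,|w-1/y|.$$

By the definition of $y$, the function $x-\mathbf 1[s<y]$ has integral zero. Its sign is opposite to that of $w-1/y$. Therefore $\int w\,(x-\mathbf 1[s<y])=-G$.

Next, $\int_{y^*}^yw\le\ln(y/y^*)$, because $w\le1/s$ with equality for $s\ge y$. Taylor's inequality now gives

$$\Delta\Pi\le\alpha\big(\ln(y/y^*)-G\big)+6\alpha^2/y.\tag{8}$$

*Raising: the position.* Let $\nu=\min(q,1-q)$. Then $\Phi'(q)=12\nu^2$ and $\psi\ge4\nu^3$. For $\lambda>0$, the maximum of $12\nu^2-4\lambda\nu^3$ over $\nu\ge0$ is $16/\lambda^2$. Hence

$$\Phi'(q)\le\lambda\psi+\min(3,16/\lambda^2).$$

At $s=\rho y$ with $\rho\ne1$, choose

$$\lambda=\frac{16}{\sqrt d}\Big|1-\frac1{yw}\Big|=\frac{16}{\sqrt d}\big|1-\max(\rho,\tfrac12)\big|\ge\frac{8|1-\rho|}{\sqrt d}.$$

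Since $w\le2/y$,

$$\int w\,\Phi'(q)\le\frac{16G}{\sqrt d}+2\int_{\mathbb R}\min\Big(3,\frac d{4(1-\rho)^2}\Big)d\rho=\frac{16G}{\sqrt d}+4\sqrt{3d}.$$

Taylor's inequality gives $\Delta y\le\alpha\int w\Phi'(q)+24\alpha^2/y$. Combining this with (8) cancels $G$:

$$\Delta\Pi+\frac{\sqrt d}{16}\Delta y\le\alpha\ln\frac y{y^*}+\frac{7\alpha d}{16}+\frac{15\alpha^2}{2y}\le\alpha\ln\frac y{y^*}+\frac{\alpha d}2.\qquad∎$$

Intuitively, a spread-out profile moves quickly, but it also has a large $G$, which pays for the movement.

*Proof of Proposition 3.* Initially $L\le U$. Suppose a tracker attaining $U_i$ is raised from $y$ to $y'$. Then $U_i$ does not decrease, and the only changed term of $L_i$ is $e^{-d_j}y'\le y\le U_i$. Lowering is symmetric. Thus $L\le U$ persists.

Set $\Psi=\sum_{i,j}2^{-j}\Pi_{ij}$, and note that $2^{-j}\sqrt{d_j}=2^{-5j}$. In a raising round, Lemma 7 gives

$$\Delta(\Psi+M)\le\zeta\sum_ia_i\ln(U_i/y_i^*)-\zeta\delta/2.$$

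This implies (3) by the choice of $a$.

In a lowering round, $M$ is unchanged, and

$$\Delta\Psi\le\zeta\sum_{\rm lowered}(y_i^*-L_i-\delta\tau_i/4).$$

The round occurs only when $\sum_{\rm lowered}(L_i-\tau_i)+\sum_{\rm pinned}(h_i-\tau_i)>C$. The sum of $y_i^*-\tau_i$ over the same items is at most $|y^*|$. Subtracting gives (4).

A cold run has no pinned items. Let $y^*$ follow the given trajectory, moving at the start of each turn. Its total variation is at most $2A$, so its moves add at most $A$ to $\Psi$. Every round decreases $\Psi+M$ by at least a fixed positive amount. Hence every turn finishes and $M\le A$. ∎

### A.2. Cost of the Layout

*Proof of Proposition 4.* Put $X=\max(h,L)$ and

$$D(d)=\|X-\max(h,e^{-d}L)\|=\sum_i\min\{(L_i-h_i)_+,\ (1-e^{-d})L_i\}.$$

The function $D$ is concave with $D(0)=0$, and $\Lambda=1-C+D(\delta)$. Since $L\le U$, for $j\ge1$ we have

$$\max(h,e^{-3d_j}L)\le g_j\le\max(h,e^{-\delta}L).$$

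At the end of a turn, $|X|\le C$. Consequently,

$$\big|\max_jg_j\big|\le1-\Lambda,\qquad\|X-g_j\|\le3d_j\Lambda/\delta\quad(0\le j\le m).\tag{9}$$

For $j\ge1$, the second inequality uses the concavity of $D$. For $j=0$, it uses $D(\delta)\ge(1-e^{-\delta})\|X-h\|$.

*Feasibility.* After each update, $\bar g_0=g_0$ and $\|\bar g_j-g_j\|\le2^{-j}\Lambda$ for $j\ge1$. By (9), the cache has size at most $1$. Its level is at least $g_m$, and $e^{3\delta}g_m\ge U\in R$. Each update changes only a suffix.

*One rebuild.* A rebuild triggered at layer $j$ leaves layer $j-1$ within its tolerance. By (9), it prefills at most

$$\|(X-\bar g_{j-1})_+\|\le3d_{j-1}\Lambda/\delta+\Lambda\le1024\,d_j\Lambda/\delta.$$

It also prefills at most $1-|h|$. Under either hypothesis on $W$, its cost is therefore $O(\min(d_j,W)\Lambda/\delta)$.

Each coordinate of $\bar g_j$ is a value taken by that coordinate of $g_j$ at or after the last reset of layer $j$. So the trigger implies that $\Lambda$ is less than $2^j$ times the variation of $g_j$ since that reset. For fixed $j$, these periods are disjoint.

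*Total cost.* The floor never rises, so the upward variation of $g_j$ is at most $\mathrm{Up}_j$. Also, $g_j$ starts below $p$ and ends above $h$. Its total variation is thus at most $2\,\mathrm{Up}_j+E$. All triggered rebuilds together cost

$$O(1/\delta)\sum_{j=1}^m2^j\min(d_j,W)\,(2\,\mathrm{Up}_j+E).$$

For the $\mathrm{Up}_j$ terms, use $2^j\min(d_j,W)\le2^{-5j}W^{1/4}$. For the $E$ terms, use $2^j\min(d_j,W)\le2^{-3j}W^{1/2}$. This gives the last term of (5).

Floor changes cost at most $F$, and appends cost at most $\mathrm{Up}_m$. The first build costs at most $|p|+\mathrm{Up}_m$, because every $g_j\le\max(h,y^{(m)})$. Finally, $\mathrm{Up}_m\le16\delta^{-5/8}M\le16W^{1/4}M/\delta$. ∎

### A.3. Agreement of Anchors

*Proof of Proposition 5.* For positive scalars $a,a'$, let

$$f(a,a')=\frac{a+a'}4+\frac{aa'}{a+a'}=\frac{a+a'}2-\frac{(a-a')^2}{4(a+a')}.$$

Then $f(a,a')\ge\sqrt{aa'}$, and both partial derivatives of $f$ lie in $[1/4,5/4]$.

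Let $y_t,y_t'$ be $P$-stable, and put $z_t=\operatorname{sh}(f(y_t,y_t'))$. By (1) and upward closure, $z_t\in\tilde R_t$. The map $\operatorname{sh}$ is monotone and $1$-Lipschitz, so $z$ has loading at most $1+\frac52P^{5/6}\le4$. Since the interval is not loose, some turn $t$ has $|z_t|>1-\delta^{3/4}$.

At this turn, put $\mu=(y_t+y_t')/2$. We have $z_t\le\operatorname{sh}(\mu)\le\mu$ and $|\mu|\le1$, so

$$\|\mu-\operatorname{sh}(\mu)\|\le\|\mu-z_t\|<\delta^{3/4}.$$

Both trajectories have size above $1-2\delta^{3/4}\ge1-P$ at this turn. Hence $\|y_t-u\|\le2P$ and $\|y_t'-u'\|\le2P$.

Let $\Delta_i=|y_{t,i}-y'_{t,i}|$. The inequalities $z_t\le f(y_t,y_t')$ and $z_t\le\operatorname{sh}(\mu)$ give

$$\mu_i-z_{t,i}\ge\max\Big\{\frac{\Delta_i^2}{8\mu_i},\ \min\Big(\frac{\Delta_i}2,\frac{\delta\mu_i}2\Big)\Big\}\ge\frac{\sqrt\delta}4\Delta_i.$$

The last step is immediate if the inner minimum is $\Delta_i/2$. Otherwise it follows by taking the geometric mean of the two terms. Summing gives $\|y_t-y_t'\|\le4\delta^{1/4}$.

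Now apply the triangle inequality along $u,\ y_t,\ \mu,\ \operatorname{sh}(\mu),\ \operatorname{sh}(y_t'),\ \operatorname{sh}(u')$:

$$\|u-\operatorname{sh}(u')\|\le4P+4\delta^{1/4}+\delta^{3/4}\le5P.$$

The last inequality uses $P\ge\delta^{1/16}$ and $\delta\le2^{-64}$. ∎

### A.4. Cost of a Phase

*Proof of Proposition 6.* In Stage 1, Proposition 3 gives $M\le A\le4$. Proposition 4 applies with $W=\delta^{1/4}$, and $W^{1/4}\le P$. The prefill is therefore $O(PA/\delta)$.

For Stage 2, fix a trajectory $y'$ that is $P$-stable on the whole phase. Apply Proposition 5 to the turns up to and including the first turn of Stage 2. It shows that $y'$ has an anchor $u'$, that $y_t'\ge u'$ throughout Stage 2, and that $\|p-\operatorname{sh}(u')\|\le5P$.

We compare the run with $y_t^*=\operatorname{sh}(y_t')$, which has the following properties:

- It serves $\tilde R_t$ and has size at most $e^{-\delta}\le C-\delta/4$.
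- It starts within distance $7P$ of $p$.
- Its later variation is at most $2PH+2P$, because $y'$ loads at most $P^{5/6}=PH$ and its size stays in $[1-2P,1]$.

The initial potential and the comparator's moves thus contribute at most $PH+\frac92P$ to $\Psi$.

*Pinned items.* Put $e_i=|p_i-\operatorname{sh}(u')_i|$, so that $\sum_ie_i\le5P$. At all times,

$$h_i-y_{t,i}^*\le e_i-\kappa_i(p_i-\tau_i).$$

For $\phi\in[0,1]$, we have $1+P^{-1/3}\phi\ge P^{-\phi/3}$. By (6), once the fractions $\phi_i$ of completed epochs sum to at least $2$, we have $\kappa_i=1$, and item $i$ is never pinned again. Each item is therefore pinned in at most $3H/\zeta$ rounds.

*Summing the rounds.* At any moment, let $F$ be the number of completed epochs. Let $Q$ be the sum of $\sum_i\phi_i\kappa_i(p_i-\tau_i)$ over those epochs, with $\kappa_i$ taken before each update. Summing (3) and (4) gives

$$M+\frac\delta4HF+HQ\le PH+\frac92P+15PH\le21PH.$$

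Thus $M\le21P^{5/6}$, $F\le84P/\delta$ and $Q\le21P$. The bound on $F$ limits the number of lowering rounds. Keeping the negative terms from (3) in the same sum limits the number of raising rounds. Hence every turn finishes.

*Prefill.* By (6),

$$\|p-h\|\le P^{2/3}+P^{-1/3}Q\le22P^{2/3}.$$

Since $|p|\ge1-2P$, it follows that $1-|h|\le24P^{2/3}$. Proposition 4 applies with $E=22P^{2/3}$ and $W=96P^{2/3}$. The prefill is at most

$$1+\frac{84P}\delta+O\!\left(\frac{P^{1/6}P^{5/6}+P^{1/3}P^{2/3}}\delta\right)=O(P/\delta).\qquad∎$$

### A.5. Offline Schedules

**Lemma 8 (Dyadic layout).** *Let a trajectory have $T$ turns, size at most $B$ and loading $A$. For every integer $k\ge0$, a causal schedule with the same levels has prefill at most $(2k+1)A+B(T-1)/2^k$.*

*Proof.* Split time into blocks of $2^k$ turns, padding the last block by repetition. Build a complete binary tree over each block. Each node stores the segments that extend its parent's coordinatewise minimum level to its own. The root starts from $\tau$.

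At each turn, the cache is the concatenation along the path from the root to that turn's leaf. Each node is then prefilled once.

The first root costs at most $A$, and each later root costs at most $B$. In each coordinate, two siblings together cost the absolute difference of their minima, which is at most the variation inside their parent. Each of the $k$ depths below the roots therefore costs at most $2A$. ∎

*Proof of the upper bound in Theorem 2(b).* Take a serving trajectory with loading $A$, and divide its token counts by $1+\varepsilon$. It now $\varepsilon$-serves every request and has size at most $(1-\varepsilon/2)B$.

Greedily partition time into intervals that load at most $\varepsilon B/2$ after their first turn. There are at most $1+2A/(\varepsilon B)$ intervals. Replace each by a single turn holding its coordinatewise maximum, and use that cache throughout the interval.

These maxima have size at most $B$. Their loading is at most $A$, since in each coordinate they form a subsequence of the scaled trajectory. Lemma 8 with $k=\lceil\log_2(1/\varepsilon)\rceil$ gives prefill at most $(2k+3)A$. ∎
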